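\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ew}{E_{\mathrm w}}
\newcommand{\Lw}{L_n^{\mathrm w}}

\begin{document}

\title{Secrecy-Leakage Exponents of Short Keys in Authentication for Scalar Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secret key-based authentication for scalar Gaussian sources, the information that a passive eavesdropper gains about the key can be made to vanish as the block length $n$ grows. We ask how fast. If her observation is correlated with the identifier, every reliable system with a uniform key of at least one bit leaks at least $e^{-O(n)}$ nats, with an explicit exponent, even if storage is unlimited. For keys of length $o(n)$, we construct a randomized encoder that cancels leakage by occasionally corrupting the key. With unrestricted storage, as the secret-key capacity $C$ tends to zero, it attains the exponent $(\pi^2/2-o(1))C^2$, whereas the standard privacy amplification bound gives $(1+o(1))C^2$. The constant $\pi^2/2$ is optimal when leakage is measured at the eavesdropper's most favorable observation. When leakage is measured by mutual information, it is optimal within the factor $1/(1-(1-\rho_1^2)^2)$, where $\rho_1$ is the correlation coefficient of the decoder, and is therefore exact as $\rho_1\to1$.
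\end{abstract}

\section{Introduction}

A secret key-based authentication (SKA) system ties a secret key to a biometric or physical identifier, and stores public helper data so that the key can be recovered from a noisy measurement. Its information-theoretic study began with \cite{iw}, \cite{lhp}, where the generated secret (GS) and chosen secret (CS) models were examined. An eavesdropper with her own measurement was added in \cite{kc}.

For scalar Gaussian sources, Yachongka, Yagi, and Oohama \cite{yyo} determined the capacity regions of both models with such an eavesdropper. Building on \cite{wo}, they also strengthened weak secrecy to strong secrecy, and their proof makes the secrecy-leakage exponentially small. Later works treat noisy enrollment \cite{yyoc} and uncertain channels \cite{yc}. These results do not say how much further the secrecy guarantee can be strengthened. The question is most natural for short keys: if a long identifier is spent on a key of fixed length, can the leakage be zero, or super-exponentially small?

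The closest earlier results concern secrecy exponents. Hayashi \cite{hayashi} gave an achievable exponent for universal hashing. It is optimal for hashing a given source at rates above a critical rate \cite{lyh}, and the exact exponents of random wiretap codes were found in \cite{ptm}. These converses apply to a given procedure or ensemble, rather than to all SKA systems. General converses such as \cite{tw} bound the key length, and a short key satisfies them even at zero leakage. We are not aware of an earlier exponential lower bound on the leakage of a one-bit key in this model.

The contributions of this paper are as follows. Throughout, the key is uniform, the eavesdropper's correlation is nonzero, and $C$ is the secret-key capacity.
\begin{itemize}
\item We prove an exponential lower bound on the secrecy-leakage of every reliable system, whatever its storage and privacy-leakage rates.
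\item For keys of length $o(n)$ and $C\to0$, we show that a randomized encoder with sufficient storage exceeds the standard hashing exponent by the factor $\pi^2/2\approx4.93$.
\item With unrestricted storage, the two bounds meet as $C\to0$ for the worst-case leakage. For the mutual information used in \cite{yyo}, they meet if the decoder's correlation also tends to one.
\end{itemize}

Several ingredients are borrowed. Linear programming duality is combined with bounds on analytic functions in population recovery \cite{psw}, \cite{dos}, and signed dual solutions are used to share a single bit in \cite{bivw}. Deliberate noise on a raw key appears in quantum key distribution \cite{rgk}. We use a likelihood encoder, as in \cite{lcv}, on a Poisson codebook \cite{ab}. For large $C$ we use lattice hashing \cite{llb}. The map \eqref{eq:A} behind the constant $\pi^2/2$ is a form of Bode's gain--phase integral \cite{bode}.

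\section{System Models and Problem Formulations}
\subsection{System Models}

Logarithms are natural. As in \cite{yyo}, $(X^n,Y^n,Z^n)$ consists of i.i.d.\ copies of $X\sim\mathcal N(0,1)$ and
\begin{align}
Y=\rho_1X+\sigma_1N_1,\qquad Z=\rho_2X+\sigma_2N_2,
\end{align}
where $\sigma_i^2=1-\rho_i^2$ and $N_1,N_2$ are standard Gaussian random variables (RVs), independent of each other and of $X$. The signs of the coefficients are irrelevant, and we assume that
\begin{align}
0<\rho_2<\rho_1<1. \label{eq:rho}
\end{align}
The supremum of the achievable secret-key rates is \cite[Corollary 1]{yyo}
\begin{align}
C=\frac12\log\frac{\sigma_2^2}{\sigma_1^2}.
\end{align}

In GS model, the encoder maps $X^n$ to a key $S$ and helper data $J$. In CS model, $S$ is independent of the sources and the encoder maps $(X^n,S)$ to $J$. Encoders may use private randomness, and $J$ may take values in any standard Borel space unless storage is constrained. The decoder outputs $\widehat S=d(Y^n,J)$. The eavesdropper sees $(Z^n,J)$.

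A CS system is also a GS system, since the encoder can draw $S$ itself. We prove converses for GS model and achievability for CS model, so all results hold for both.

\subsection{Problem Formulations}

Fix key sizes $M=M_n\ge2$ with $\log M_n=o(n)$. None of our bounds on the exponents depends on this choice.

\begin{Definition}
A sequence of systems is admissible if $S$ is uniform on $[1:M_n]$ and $\Pr\{\widehat S\ne S\}\to0$.
\end{Definition}

Given $Z^n=z^n$, the identifier has the law $\mathcal N(\rho_2z^n,\sigma_2^2I)$. Let
\begin{align*}
\ell(z^n)=D(P_{SJ|Z^n=z^n}\|P_S\times P_{J|Z^n=z^n}).
\end{align*}
The average and worst-case secrecy-leakages are
\begin{align*}
L_n=\mathbb E[\ell(Z^n)]=I(S;J,Z^n),\qquad \Lw=\sup_{z^n}\ell(z^n).
\end{align*}
Strong secrecy in \cite{yyo} means $L_n\to0$.

\begin{Definition}
The exponent $E$ is the supremum of $\liminf_n\frac1n\log(1/L_n)$ over admissible sequences. The exponent $\Ew$ is defined likewise from $\Lw$. The exponent $E(R_J)$ is defined as $E$, with $J$ restricted to at most $e^{nR_J}$ values for large $n$.
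\end{Definition}

Clearly, $\Ew\le E$ and $E(R_J)\le E$.

\section{Statement of Main Results}

For $c>0$, let $k>0$ solve $\int_0^k\tau^{-1}\arctan\tau\,d\tau=\pi c$, and set
\begin{align}
\Psi(c)=k\arctan k-\tfrac12\log(1+k^2).
\end{align}

\begin{Theorem}\label{th1}
Under \eqref{eq:rho}, the following hold.

(a) The exponents are finite, with
\begin{align}
\Ew\le\Psi(C),\qquad E\le\Psi\Big(C+\log\frac{\rho_1}{\rho_2}\Big). \label{eq:conv}
\end{align}
Moreover, for fixed $\rho_1$,
\begin{align}
\limsup_{\rho_2\uparrow\rho_1}\frac{E}{C^2}\le\frac{\pi^2}{2(1-\sigma_1^4)}. \label{eq:conv2}
\end{align}

(b) For all $R_J,\epsilon>0$, there is $C_0>0$, depending only on $R_J$ and $\epsilon$, such that $C\le C_0$ implies
\begin{align}
\min\{E(R_J),\Ew\}\ge\Big(\frac{\pi^2}2-\epsilon\Big)(1-e^{-2R_J})^2C^2. \label{eq:ach}
\end{align}

(c) If $e^{2C}>e^2/2$, then $\Ew\ge e^{2C-2}$. \qed
\end{Theorem}

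Appendix A contains the proof. The next corollary describes where the bounds match.

\begin{Corollary}\label{cor1}
Under \eqref{eq:rho}, uniformly in $\rho_1$,
\begin{align}
\lim_{C\to0}\frac{\Ew}{C^2}=\frac{\pi^2}2. \label{eq:c1}
\end{align}
For the mutual information, we have that
\begin{align}
\lim_{C\to0,\ \rho_1\to1}\frac{E}{C^2}=\frac{\pi^2}2. \label{eq:c2}
\end{align}
Also, there are absolute constants $c_1,c_2>0$ such that, for all $C$,
\begin{align}
c_1\sinh^2C\le\Ew\le c_2\sinh^2C. \label{eq:c3}
\end{align}
\qed
\end{Corollary}

Corollary \ref{cor1} is proved in Appendix B.

For fixed $\rho_1$, Theorem \ref{th1} determines $E/C^2$ in the limit $C\to0$ up to the factor $1/(1-\sigma_1^4)$. This factor is below $1.05$ for $\rho_1^2\ge0.8$ and below $1.011$ for $\rho_1^2\ge0.9$. It is large when $\rho_1$ is small.

For comparison, suppose that a fine quantization of $X^n$ is reconciled and then hashed. With the Gaussian R\'enyi entropies inserted, the exponent of \cite{hayashi} becomes
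\begin{align*}
\max_{0\le s\le1}\Big\{sC+\frac{\log(1+s)-s}2\Big\}=C^2+O(C^3).
\end{align*}
For longer keys, this is optimal to leading order. Indeed, let $\Delta(c)=c-(1-e^{-2c})/2=c^2+O(c^3)$. A standard change of measure, included in Appendix A, shows that at any key rate above $\Delta(C)$ the worst-case exponent is at most $\Delta(C)$. The gain in \eqref{eq:c1} is thus specific to short keys.

The gain has the following source. A hashed key leaks mainly when the eavesdropper's noise is atypically small, so that she can identify the codeword. Our encoder occasionally selects a codeword unusually close to $X^n$, and then biases the key toward or against the label of that codeword. These rare events are weighted so that, when the eavesdropper does identify the codeword, the evidence for and against its label almost cancels.

Finally, the largest secret-key rate at storage rate $R_J$ in \cite[Corollary 1]{yyo} is $R_S=(1-e^{-2R_J}+o(1))C$ as $C\to0$. Hence \eqref{eq:ach} gives $E(R_J)\ge(\pi^2/2-o(1))R_S^2$. The privacy-leakage rate is at most $R_J+I(X;Z)$, which is its value at the same boundary point of the GS region.

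\section{Conclusion}

Against a correlated Gaussian eavesdropper, the strong secrecy of \cite{yyo} cannot be improved beyond exponential decay, even for one bit. For short keys, unrestricted storage, and $C\to0$, the best exponent is asymptotic to $\pi^2C^2/2$ for the worst-case leakage, and also for the mutual information when $\rho_1\to1$. We have not determined the constant for the mutual information at fixed $\rho_1$, the exact exponents at fixed $C$, or the optimal dependence on $R_J$.

\appendices
\section{Proof of Theorem \ref{th1}}

We use the following form of the maximum principle \cite[Chapters 3, 4]{ransford}. Let $h$ be subharmonic and bounded above on a half-plane or half-disc. Let $H$ be a bounded Borel function on the boundary such that $\limsup h\le H$ at all but finitely many boundary points. Then
\begin{align}
h(\zeta_0)\le\int H\,d\varpi, \label{eq:hm}
\end{align}
where $\varpi$ is the harmonic measure at $\zeta_0$. For the right half-plane and $\zeta_0>0$, it has density $\zeta_0/(\pi(\zeta_0^2+\omega^2))$ at $i\omega$.

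For $k>0$ and either $\theta(\tau)=\tau$ or $\theta(\tau)=\arctan\tau$, define
\begin{align}
A(\zeta)=\frac2\pi\int_0^k\frac{\tau\theta(\tau)}{\zeta^2+\tau^2}\,d\tau,\qquad\re\zeta>0. \label{eq:A}
\end{align}
This analytic function has three properties.

(A1) By partial fractions, $-\im A$ is the Poisson integral of $\theta(\omega)1\{|\omega|<k\}$. Thus $|\im A|\le\theta(k)$, and $\im A(\zeta)\to-\theta(\omega)$ as $\zeta\to i\omega$ with $|\omega|<k$.

(A2) For $|\omega|>k$, $A$ extends continuously to $i\omega$ and is real and negative there. Also, $A(\zeta)=O(|\zeta|^{-2})$ at infinity. On $(0,\infty)$, it decreases strictly from $\frac2\pi\int_0^k\theta(\tau)\tau^{-1}d\tau$ to $0$.

(A3) If $\theta(\tau)=\tau$, then $A(\zeta)=\frac2\pi(k-\zeta\arctan(k/\zeta))$, which is continuous up to the boundary except at $\pm ik$. Moreover, $\re A\le2k/\pi$. This is because $\zeta$ and $\arctan(k/\zeta)$ have positive real parts and imaginary parts of opposite signs.

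\subsection{Converse Part}

We view the success probability of the decoder as an analytic function of the noise level. The following lemma limits how fast such a function can fall.

\begin{Lemma}\label{lem1}
Let $a>0$. Let $f_n$ be analytic on a domain $\Omega$, with $\liminf_n|f_n(0)|>0$ and $|f_n|\le\delta_n$ on $[a,\infty)$. Put $\mathcal E=\limsup_n\frac2n\log(1/\delta_n)$.

(i) If $\Omega=\{|\im w|<\pi/2\}$ and $|f_n(w)|\le(\cos\im w)^{-n/2}$, then $\mathcal E\le\Psi(a/2)$.

(ii) If $\Omega=\{\re w>-a,\ |\im w|<2a\}$ and $|f_n(w)|\le e^{nB_0(\im w)^2}$ with $B_0>0$, then $\mathcal E\le\pi^2B_0a^2/2$.
\end{Lemma}

\begin{proof}
Write the growth bound as $e^{nB(\im w)}$. Take $\theta=\arctan$ in (i) and $\theta(\tau)=\tau$ in (ii). Define $k_0$ by $\frac2\pi\int_0^{k_0}\theta(\tau)\tau^{-1}d\tau=a$, and let $k$ be slightly larger than $k_0$. By (A2), there is $\zeta_0>0$ with $A(\zeta_0)=a$, and $\zeta_0\to0$ as $k\downarrow k_0$.

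By (A1) and (A3), $a-A$ maps the right half-plane into $\Omega$, and $f_n(a-A(\zeta))$ is bounded. The upper limit of its modulus at $i\omega$ is at most $e^{nB(\theta(\omega))}$ if $|\omega|<k$, by (A1), and at most $\delta_n$ if $|\omega|>k$, by (A2). Note that $f_n(0)\ne0$ forces $\delta_n>0$. Hence \eqref{eq:hm} gives
\begin{align*}
\frac\pi2\log|f_n(0)|&\le n\zeta_0\int_0^k\frac{B(\theta(\omega))}{\omega^2}d\omega\\
&\quad+\arctan(\zeta_0/k)\log\delta_n.
\end{align*}
Letting $n\to\infty$ and then $k\downarrow k_0$, we obtain
\begin{align*}
\mathcal E\le2k_0\int_0^{k_0}\frac{B(\theta(\omega))}{\omega^2}d\omega.
\end{align*}
In (i), $B(\theta(\omega))=\frac14\log(1+\omega^2)$, and integration by parts yields $\Psi(a/2)$. In (ii), the bound is $2B_0k_0^2$ with $k_0=\pi a/2$.
\end{proof}

Fix an admissible sequence, and let
\begin{align*}
G(x^n,y^n)=\Pr\{d(y^n,J)=S\mid X^n=x^n\}-1/M.
\end{align*}
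For a family $p_w(x,y)$ of complex Gaussian densities, analytic in $w$ and with $p_0$ equal to the density of $(X,Y)$, put
\begin{align*}
f_n(w)=\int G(x^n,y^n)\prod_{i=1}^np_w(x_i,y_i)\,dx^ndy^n.
\end{align*}
Then $\liminf_nf_n(0)\ge1/2$ and $|f_n(w)|\le\|p_w\|_1^n$. By the theorems of Fubini and Morera, $f_n$ is analytic wherever $\|p_w\|_1$ is locally bounded.

Let $\phi$ be the standard Gaussian density. For complex $\mu,s$ with $\re s>(\im\mu)^2$, we have that
\begin{align}
\iint\phi(x)\Big|\frac{e^{-(y-\mu x)^2/(2s)}}{\sqrt{2\pi s}}\Big|dy\,dx
=\sqrt{\frac{|s|}{\re s-(\im\mu)^2}}. \label{eq:norm}
\end{align}
Indeed, completing the square shows that the integral of the modulus over $y$ is $(|s|/\re s)^{1/2}\exp\{(\im\mu)^2x^2/(2\re s)\}$.

\medskip
\noindent{\em Worst-Case Leakage}: For real $w$, let $p_w$ be the law in which $Y\sim\mathcal N(0,1)$ and $X=\rho_1Y+\sigma_1e^{w/2}N$, with $N$ standard Gaussian and independent of $Y$. For complex $w$, \eqref{eq:norm} with $x$ and $y$ exchanged gives $\|p_w\|_1=(\cos\im w)^{-1/2}$.

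For real $w\ge2C$, write $X^n=\rho_1Y^n+V^n+\sigma_2N^n$ with independent terms, where $V^n$ has variance $\sigma_1^2e^w-\sigma_2^2\ge0$ per coordinate. Given $(Y^n,V^n)$, the input of the encoder has the law that it has in the original model given $Z^n=(\rho_1Y^n+V^n)/\rho_2$. A function of $J$ equals an independent uniform key with probability $1/M$. Therefore, Pinsker's inequality gives $|f_n(w)|\le(\Lw/2)^{1/2}$. Lemma \ref{lem1}(i) with $a=2C$ proves $\Ew\le\Psi(C)$.

\medskip
\noindent{\em Average Leakage}: Let $\gamma_i=\rho_i^2/\sigma_i^2$ and $\beta\ge0$. Now let $p_w$ be the law in which $X\sim\mathcal N(0,1)$ and
\begin{align*}
Y=\rho_1e^{-\beta w}X+\sigma_1e^{w/2}N,
\end{align*}
with $N$ independent of $X$. Put $a=\log(\gamma_1/\gamma_2)/(1+2\beta)$. For real $w\ge a$, the signal-to-noise ratio of this channel is at most $\gamma_2$. Its output can then be simulated by scaling $Z^n$ and adding independent noise. Hence $|f_n(w)|\le(L_n/2)^{1/2}$ by Pinsker's inequality. By \eqref{eq:norm},
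\begin{align*}
\|p_w\|_1^{-2}=\cos\im w-\gamma_1e^{-(1+2\beta)\re w}\sin^2(\beta\im w).
\end{align*}
With $\beta=0$, Lemma \ref{lem1}(i) gives the second bound in \eqref{eq:conv}, since $a/2=C+\log(\rho_1/\rho_2)$.

With $\beta=1/\gamma_1$, on the domain of Lemma \ref{lem1}(ii), the last display is at least $1-(\frac12+\frac1{\gamma_2})(\im w)^2$. As $\rho_2\uparrow\rho_1$, the lemma therefore applies with
\begin{align*}
B_0=\frac{\gamma_1+2}{4\gamma_1}+o(1),\qquad a=(2+o(1))\frac{\gamma_1+1}{\gamma_1+2}\,C.
\end{align*}
Since $\gamma_1(\gamma_1+2)/(\gamma_1+1)^2=1-\sigma_1^4$, this proves \eqref{eq:conv2}. \qed

\medskip
\noindent{\em Longer Keys}: We verify the comparison made in Section III. In the worst-case family, $D(p_0\|p_{2C})=\Delta(C)$. The decoder succeeds with probability tending to one under $p_0$. By data processing, it succeeds with probability $p\ge e^{-n(\Delta(C)+o(1))}$ under $p_{2C}$. Data processing and convexity show that $\Lw$ is at least the binary divergence between $p$ and $1/M$, which is at least $p\log(pM)-p$. If $\liminf_n\frac1n\log M>\Delta(C)$, this exceeds $p$ for large $n$.

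\subsection{Achievability of Part (b)}

Define the entire function
\begin{align*}
g_n(x)=\exp\{-\tfrac n2(e^x-1-x)\}.
\end{align*}
The Chernoff bound reads $\Pr\{\chi_n^2\le ne^{-y}\}\le g_n(-y)$ for $y\ge0$. The next lemma says that a signed measure of small total variation norm can cancel most of the left tail of $g_n$.

\begin{Lemma}\label{lem2}
Let $0<k<\pi/2$ and $b>0$. There are $c>0$ and $a_0\in(0,b)$ with the following property. For all $a\in(0,a_0]$ and $n\ge1$, some signed measure $\nu$ on $[-b,0]$ satisfies $\|\nu\|\le e^{-cna^2}$ and
\begin{align}
\Big|g_n(x)-\int g_n(x-w)\nu(dw)\Big|\le\delta:=e^{-nk^2a^2/4} \label{eq:cancel}
\end{align}
for every $x\in[-2b,-a]$.
\end{Lemma}

\begin{proof}
The functions $\int g_n(\cdot-w)\nu(dw)$ with $\|\nu\|\le e^{-cna^2}$ form a compact convex set of continuous functions on $[-2b,-a]$. By the Hahn--Banach theorem, it suffices to show that
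\begin{align}
|f(0)|\le e^{-cna^2}f_*+\delta,\qquad f_*=\max_{[-b,0]}|f|, \label{eq:dual}
\end{align}
whenever $f(w)=\int g_n(x-w)\mu(dx)$ for a signed measure $\mu$ on $[-2b,-a]$ with $\|\mu\|\le1$. We may assume $f(0)\ne0$. Put
\begin{align*}
h(w)=\frac{2}{na^2}\log|f(a(w-1))|,\qquad h_*=\frac2{na^2}\log f_*.
\end{align*}
Then $h$ is subharmonic, and $h\le h_*$ on $[1-b/a,1]$.

We first bound $h$ off the real axis. Let $w=u+iv$ with $a|v|<\pi/2$, and let $\psi(p)=e^{-p}-1+p$. For $x\le-a$, we can write $x-a(w-1)=-p-iav$ with $p\ge au$, and
\begin{align*}
\tfrac2n\log|g_n(-p-iav)|=-\log\cos av-\psi(p-\log\cos av).
\end{align*}
Since $\psi$ is nonnegative and increases on $[0,\infty)$, it follows that
\begin{align*}
h(w)\le W_a(w):=\frac{-\log\cos av-\psi(au_+)}{a^2},
\end{align*}
where $u_+=\max\{u,0\}$. This bound does not depend on $n$ or $\mu$. As $a\to0$, it tends to $W_0(w)=(v^2-u_+^2)/2$, uniformly where $v$ and $u_+$ are bounded.

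Take $\theta(\tau)=\tau$ in \eqref{eq:A}, and set $\Phi(\zeta)=\zeta+A(\zeta)$. Since $\Phi(0+)=2k/\pi<1$, there is $\zeta_0>0$ with $\Phi(\zeta_0)=1$. On the segment $\Gamma=\{i\omega:|\omega|<k\}$, $\Phi$ is real and less than $1$, by (A1) and (A3). The sets $\Gamma_a=\{\zeta\in\Gamma:\Phi(\zeta)\ge1-b/a\}$ increase to $\Gamma$ as $a\downarrow0$.

For large $R$, let $\mathcal D=\{\re\zeta>0,|\zeta|<R\}$, with harmonic measure $\varpi_R$ at $\zeta_0$. Both $\im\Phi$ and $(\re\Phi)_+$ are bounded on $\mathcal D$. For small $a$, we can thus apply \eqref{eq:hm} to $h\circ\Phi$ and get
\begin{align}
h(1)\le p_ah_*+\int_{\partial\mathcal D\setminus\Gamma_a}W_a(\Phi)\,d\varpi_R, \label{eq:h1}
\end{align}
where $p_a=\varpi_R(\Gamma_a)$.

On the imaginary axis with $|\omega|>k$, (A2) gives $W_0(\Phi(\zeta))=-\frac12\re(\zeta^2)$. On the arc $|\zeta|=R$, the same holds up to $O(1/R)$. Because $\re(\zeta^2)$ is harmonic, the limit as $a\to0$ of the integral in \eqref{eq:h1} is
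\begin{align*}
-\frac{\zeta_0^2}2-\int_\Gamma\frac{\omega^2}2\,d\varpi_R+O(1/R).
\end{align*}
As $R\to\infty$, the restriction of $\varpi_R$ to $\Gamma$ increases to that of the harmonic measure of the half-plane. The last display therefore tends to
\begin{align*}
-\tfrac12\zeta_0^2-\tfrac12\zeta_0A(\zeta_0)=-\tfrac12\zeta_0\Phi(\zeta_0)=-\tfrac12\zeta_0.
\end{align*}
In the same iterated limit, $(1-p_a)k^2/2$ tends to
\begin{align*}
\frac{k^2}\pi\arctan\frac{\zeta_0}k\le\frac{k\zeta_0}\pi<\frac{\zeta_0}2.
\end{align*}
The strict inequality is where $k<\pi/2$ is used. Consequently, there are $c>0$, $R$, and $a_0$, independent of $n$ and $\mu$, such that
\begin{align*}
h(1)\le p_ah_*-(1-p_a)k^2/2-2c
\end{align*}
for $a\le a_0$. This means that
\begin{align*}
|f(0)|\le e^{-cna^2}f_*^{p_a}\delta^{1-p_a}\le(e^{-cna^2}f_*)^{p_a}\delta^{1-p_a},
\end{align*}
which implies \eqref{eq:dual}.
\end{proof}

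From now on, divide $X^n$ by $\sigma_1$ and put $t=e^{2C}$. Let $\phi_s$ be the density of $\mathcal N(0,sI)$ on $\mathbb R^n$, and let $\widehat Y,\widehat Z$ be the conditional means of $X^n$ given $Y^n$ and given $Z^n$. Then $X^n-\widehat Y\sim\phi_1$ is independent of $Y^n$, and $X^n-\widehat Z\sim\phi_t$ is independent of $Z^n$. The volume $V(r)$ of a ball of radius $r$ is at most $(2\pi er^2/n)^{n/2}$, with equality up to a factor $e^{o(n)}$.

It suffices to generate a recoverable $S\in[1:M]$ for which
\begin{align*}
\ell'(z^n)=\log M-H(S|J,Z^n=z^n)
\end{align*}
is small. Indeed, for a uniform chosen key $S_0$, append $S_0+S\bmod M$ to the helper data. The resulting CS system has the same error probability, uses $o(n)$ extra storage, and satisfies $\ell(z^n)\le\ell'(z^n)$.

\medskip
\noindent{\em Parameters}: Fix $k\in(0,\pi/2)$ and $\eta\in(0,R_J/2)$. Define $q>0$ by $\frac12\log(1+1/q)=R_J-2\eta$. Put $q'=qe^{-\eta}$, and choose $b>0$ with $(1+q)e^{-2b}>1+q'$. These numbers do not depend on $C$. Next, set
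\begin{align*}
&\kappa=5C^2,\qquad r_j^2=n(1+q)e^{2j\kappa}\quad(j=1,2,3),\\
&a=\log\frac{t+q}{1+q}-6\kappa,\qquad q(w)=(t+q)e^w-t.
\end{align*}
As $C\to0$, $a=(2+o(1))C/(1+q)$. Take $C$ so small that $0<a\le a_0$ and $q'\le q(w)\le q$ on $[-2b,0]$. With $\nu$ from Lemma \ref{lem2}, define
\begin{align*}
K&=\alpha\Big(\phi_q-\int\phi_{q(w)}\,\nu(dw)\Big),\\
\bar K&=\alpha\Big(\phi_q+M\!\int\phi_{q(w)}|\nu|(dw)+\frac1n\int_{-2b}^0\phi_{q(w)}dw\Big),
\end{align*}
where $\alpha$ makes $\bar K$ a probability density. Then $-\bar K/M\le K\le\bar K$. Since $M\|\nu\|\to0$, we have $\int K\to1$ as $n\to\infty$.

\medskip
\noindent{\em Generation of Codebook}: Let $\Pi$ be a Poisson process on $\mathbb R^n$ of intensity $\lambda=(2\pi eq')^{-n/2}e^{n\eta}$. Give each point $u$ an independent uniform bin index in $[1:M_B]$ and an independent uniform label $s_u\in[1:M]$, where $M_B=\lceil\lambda V(r_2)\rceil$. For small $C$,
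\begin{align*}
\lim_n\tfrac1n\log M_B=R_J-\eta/2+2\kappa\in(0,R_J).
\end{align*}
Each bin has intensity $\lambda'=\lambda/M_B$, and $\frac12\le\lambda'V(r_2)\le1$ for large $n$. For the moment, the marked process $\Pi$ is included in the helper data.

\medskip
\noindent{\em Encoding}: Given $x^n$, let $T=\lambda^{-1}\sum_{u\in\Pi}\bar K(u-x^n)$. Select $u\in\Pi$ with probability $\bar K(u-x^n)/(\lambda T)$, and let $J$ be its bin index. Output $S=s$ with probability
\begin{align}
\frac1M+\frac{K(u-x^n)}{\bar K(u-x^n)}\Big(1\{s=s_u\}-\frac1M\Big). \label{eq:key}
\end{align}
These numbers are nonnegative and sum to one.

\medskip
\noindent{\em Decoding}: Output the label of the point of bin $J$ nearest to $\widehat Y$.

\medskip
\noindent{\em Change of Measure}: Let $P$ be the joint law of all the RVs, and define $Q$ by $dQ=T\,dP$. For every $x^n$, the mean of $T$ is one. Thus $Q$ is a probability law with the same source distribution.

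Split the sum defining $T$ according to whether $|u-x^n|^2\le nq'e^{-\eta}$. The inner part has mean at most $g_n(-\eta)$. For every $s>0$,
\begin{align*}
\phi_s(v)\le\phi^*(v):=(2\pi e|v|^2/n)^{-n/2}.
\end{align*}
Hence $\bar K\le\lambda e^{-n\eta/2}$ in the outer part, whose variance is therefore at most $e^{-n\eta/2}$. For every $x^n$, this gives
\begin{align}
\mathbb E|T-1|\le2g_n(-\eta)+e^{-n\eta/4}. \label{eq:tv}
\end{align}
So the variational distance $\varepsilon$ between $P$ and $Q$, also given any $z^n$, is exponentially small, with an exponent depending only on $\eta$. Conditioning on the failure event of a maximal coupling shows that the two values of $H(S|J,\Pi,Z^n=z^n)$ differ by at most $H_b(\varepsilon)+\varepsilon\log M$, where $H_b$ is the binary entropy.

We now work under $Q$. We use the Mecke equation \cite[Theorem 4.1]{lp}: for $F\ge0$,
\begin{align*}
\mathbb E\sum_{u\in\Pi}F(u,\Pi)=\lambda\int\mathbb E\,F(u,\Pi\cup\{u\})\,du,
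\end{align*}
where the added point has independent uniform marks. It shows that, under $Q$, the selected point is $X^n+\Theta$ with $\Theta\sim\bar K$ independent of the sources. The remaining points form an independent copy of $\Pi$.

\medskip
\noindent{\em Analysis of Error Probability}: By \eqref{eq:key}, $S$ differs from the label of the selected point with probability $(1-1/M)(1-\int K)\to0$. The vector $X^n+\Theta-\widehat Y$ is a mixture of centered Gaussians of variance at most $1+q$. Its norm thus exceeds $r_1$ with vanishing probability. Another point of bin $J$ lies within $r_1$ of $\widehat Y$ with probability at most $\lambda'V(r_1)\le e^{-n\kappa}$. Hence the error probability vanishes.

\medskip
\noindent{\em Analysis of Secrecy-Leakage}: Fix $z^n$. Let $m=K*\phi_t$ and $\bar m=\bar K*\phi_t$, so that $|m|\le\bar m$. Write $m_u=m(u-\widehat Z)$, $\bar m_u=\bar m(u-\widehat Z)$, and $\xi_{u,s}=1\{s=s_u\}-1/M$. Let $\Pi_j$ denote bin $j$. Given $z^n$, the $Q$-density of $(\Pi,J,S)$, relative to the Poisson law and counting measure, is
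\begin{align*}
\frac1\lambda\sum_{u\in\Pi_j}\Big(\frac{\bar m_u}M+m_u\xi_{u,s}\Big).
\end{align*}
With expectations taken under the Poisson law, it follows that
\begin{align}
&\log M-H_Q(S|J,\Pi,Z^n=z^n)\nonumber\\
&\overset{\rm(a)}\le\frac M\lambda\,\mathbb E\sum_{j,s}\frac{(\sum_{u\in\Pi_j}m_u\xi_{u,s})^2}{\sum_{u\in\Pi_j}\bar m_u}\nonumber\\
&\overset{\rm(b)}=\frac{M-1}\lambda\,\mathbb E\sum_j\frac{\sum_{u\in\Pi_j}m_u^2}{\sum_{u\in\Pi_j}\bar m_u}\nonumber\\
&\overset{\rm(c)}\le M\int\frac{m(v)^2}{\bar m(v)}\,\mathbb E\Big[\frac1{1+N_v}\Big]dv\nonumber\\
&\overset{\rm(d)}\le M\int\frac{m(v)^2}{\bar m(v)}\min\{1,2(r_2/|v|)^n\}\,dv, \label{eq:chi}
\end{align}
where $N_v$ is a Poisson RV with mean $\lambda'V(|v|)$. Here, (a) bounds relative entropy by $\chi^2$-divergence, and (b) averages over the independent labels. Step (c) is the Mecke equation together with the fact that $\bar m$ decreases radially: each of the $N_v$ points of the bin within distance $|v|$ of $\widehat Z$ adds at least $\bar m(v)$ to the denominator. Step (d) uses $\mathbb E[1/(1+N_v)]\le1/\mathbb E[N_v]$.

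Put $x=\log(|v|^2/(n(t+q)))$. A direct calculation gives
\begin{align}
(\phi_{q(w)}*\phi_t)(v)=g_n(x-w)\,\phi^*(v). \label{eq:loc}
\end{align}
We divide the last integral in \eqref{eq:chi} into three parts.
\begin{itemize}
\item If $x>-a$, then $|v|>r_3$. As $m^2/\bar m\le\bar m$, this part is at most $2e^{-n\kappa}$.
\item If $-2b\le x\le-a$, then $|m|\le\alpha\delta\phi^*$ by \eqref{eq:cancel} and \eqref{eq:loc}. Since $g_n\ge1/2$ on $[-1/n,1/n]$, the last term of $\bar K$ gives $\bar m\ge\alpha\phi^*/(2n^2)$ for large $n$. Thus $|m|\le2n^2\delta\bar m$, and this part is at most $4n^4\delta^2$.
\item If $x<-2b$, use $m^2/\bar m\le|m|$. Every Gaussian component of $m$ has variance at least $(t+q)e^{-b}$, so this part is at most $2g_n(-b)$.
\end{itemize}

The exponents of $g_n(-b)$ and of \eqref{eq:tv} do not depend on $C$. Also, $k^2a^2/2\le\pi^2C^2/2<\kappa$. For all sufficiently small $C$, we conclude that, under $P$ and uniformly in $z^n$,
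\begin{align*}
\ell'(z^n)\le\exp\{-nk^2a^2/2+o(n)\}.
\end{align*}
Hence $\Ew\ge k^2a^2/2$.

Under $P$, the codebook is independent of the sources and of the chosen key. By Markov's inequality, some realization of $\Pi$ has error probability and average leakage at most three times their means. Fixing it removes $\Pi$ from the helper data, so $E(R_J)\ge k^2a^2/2$ as well. Finally,
\begin{align*}
\lim_{C\to0}\frac{k^2a^2}{2C^2}=2k^2\big(1-e^{-2(R_J-2\eta)}\big)^2.
\end{align*}
Taking $k$ close to $\pi/2$ and $\eta$ close to $0$ proves \eqref{eq:ach}. All smallness conditions on $C$ involve only $k$, $\eta$, and $R_J$. \qed

\subsection{Achievability of Part (c)}

Keep the normalization and the reduction to $\ell'$ above. Choose $\eta>0$ such that $r^2=ne^{-2-4\eta}$ satisfies $tr^2>n/2$. Let $\Lambda$ be a Haar-random lattice of covolume $M(2\pi e)^{n/2}e^{n\eta}$, and let $\Lambda'$ be a uniformly chosen superlattice of index $M$. Let $\Lambda^*$ be $2\pi$ times the dual of $\Lambda$. All three have $\mathrm{SL}_n(\mathbb R)$-invariant laws. Siegel's formula \cite{siegel} thus applies to each: the expected sum of a nonnegative function over the nonzero lattice points is its integral divided by the covolume.

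Let $J$ be the representative of $X^n$ modulo $\Lambda'$ in a fundamental domain, and let $S$ be the class of $X^n-J$ in $\Lambda'/\Lambda$. The decoder finds the point of $\Lambda'$ nearest to $\widehat Y-J$. It errs only if $|X^n-\widehat Y|>\sqrt n\,e^{\eta/2}$, or if a nonzero point of $\Lambda'$ lies within that distance of $\widehat Y-X^n$. The mean error probability is therefore at most $o(1)+e^{-n\eta/2}$.

The pair $(S,J)$ is equivalent to $X^n\bmod\Lambda$. Hence $\ell'(z^n)$ is at most the $\chi^2$-divergence of the conditional law of this RV from the uniform law. By Parseval's identity, for every $z^n$,
\begin{align}
\ell'(z^n)\le\sum_{u\in\Lambda^*\setminus\{0\}}e^{-t|u|^2}. \label{eq:theta}
\end{align}
The expected number of nonzero points of $\Lambda^*$ of norm at most $s$ is $\epsilon_n(s/r)^n$, where $\epsilon_n\le Me^{-n\eta}\to0$. With probability tending to one, there is thus no such point of norm at most $r$. For large $n$, the expected contribution to \eqref{eq:theta} of the points of norm greater than $r$ is at most
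\begin{align*}
\frac n2\int_1^\infty y^{n/2-1}e^{-tr^2y}dy\le\frac{n/2}{tr^2-n/2}\,e^{-tr^2},
\end{align*}
where we used $y\le e^{y-1}$. Markov's inequality gives lattices with vanishing error probability and $\sup_{z^n}\ell'(z^n)=O(e^{-tr^2})$. Letting $\eta\to0$ proves $\Ew\ge te^{-2}$. \qed

\section{Proof of Corollary \ref{cor1}}

The integral $\int_0^k\tau^{-1}\arctan\tau\,d\tau$ equals $k+O(k^3)$ as $k\to0$, and $\frac\pi2\log k+o(1)$ as $k\to\infty$. Therefore,
\begin{align}
\lim_{c\to0}\frac{\Psi(c)}{c^2}=\frac{\pi^2}2,\qquad\lim_{c\to\infty}\frac{\Psi(c)}{e^{2c}}=\frac\pi2. \label{eq:psi}
\end{align}
The first limit, \eqref{eq:conv}, and \eqref{eq:ach} with large $R_J$ give \eqref{eq:c1}.

Since $\rho_2^2=\rho_1^2-(e^{2C}-1)\sigma_1^2$, we have $\log(\rho_1/\rho_2)=o(C)$ when $C\to0$ and $\rho_1\to1$. Now \eqref{eq:c2} follows from \eqref{eq:conv}, \eqref{eq:c1}, and $E\ge\Ew$.

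By \eqref{eq:psi} and continuity, $\Psi(c)/\sinh^2c$ is bounded, which gives the upper bound in \eqref{eq:c3}. For the lower bound, \eqref{eq:c1} provides an absolute constant $C_0\in(0,1)$ such that $\Ew\ge4C^2$ for $C\le C_0$. Theorem \ref{th1}(c) covers $C\ge1$. If $C_0<C<1$, use the systems designed for the stronger eavesdropper whose conditional variance is $\sigma_1^2e^{2C_0}$. A Gaussian law with variance $\sigma_2^2$ is a mixture of Gaussian laws with that smaller variance. By convexity of relative entropy, the worst-case leakage to the actual eavesdropper is no larger. Hence $\Ew\ge4C_0^2$ in this range, and \eqref{eq:c3} follows. \qed

\begin{thebibliography}{99}
\bibitem{iw} T. Ignatenko and F. M. J. Willems, ``Biometric systems: Privacy and secrecy aspects,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 4, no. 4, 2009.
\bibitem{lhp} L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy--security trade-offs in biometric security systems---Part I: Single use case,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 6, no. 1, 2011.
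\bibitem{kc} K. Kittichokechai and G. Caire, ``Secret key-based identification and authentication with a privacy constraint,'' arXiv:1508.01295, 2015.
\bibitem{yyo} V. Yachongka, H. Yagi, and Y. Oohama, ``Secret key-based authentication with passive eavesdropper for scalar Gaussian sources,'' arXiv:2202.10018, 2022.
\bibitem{wo} S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705, 2010.
\bibitem{yyoc} V. Yachongka, H. Yagi, and H. Ochiai, ``Secret-key agreement using physical identifiers for degraded and less noisy authentication channels,'' arXiv:2208.10478, 2022.
\bibitem{yc} V. Yachongka and R. A. Chou, ``Secret-key generation from private identifiers under channel uncertainty,'' arXiv:2503.08632, 2025.
\bibitem{hayashi} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 6, 2011.
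\bibitem{lyh} K. Li, Y. Yao, and M. Hayashi, ``Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 3, 2023.
\bibitem{ptm} M. Bastani Parizi, E. Telatar, and N. Merhav, ``Exact random coding secrecy exponents for the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 1, 2017.
\bibitem{tw} H. Tyagi and S. Watanabe, ``Converses for secret key agreement and secure computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh, and Y. Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017.
\bibitem{dos} A. De, R. O'Donnell, and R. A. Servedio, ``Sharp bounds for population recovery,'' \emph{Theory of Computing}, vol. 16, 2020.
\bibitem{bivw} A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.
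\bibitem{rgk} R. Renner, N. Gisin, and B. Kraus, ``Information-theoretic security proof for quantum-key-distribution protocols,'' \emph{Phys. Rev. A}, vol. 72, 012332, 2005.
\bibitem{lcv} J. Liu, P. Cuff, and S. Verd\'u, ``Key capacity for product sources with application to stationary Gaussian processes,'' arXiv:1409.5844, 2014.
\bibitem{ab} V. Anantharam and F. Baccelli, ``Capacity and error exponents of stationary point processes under random additive displacements,'' \emph{Adv. Appl. Probab.}, vol. 47, 2015.
\bibitem{llb} L. Luzzi, C. Ling, and M. R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' arXiv:2206.10443, 2022.
\bibitem{bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{lp} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
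\bibitem{siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol. 46, 1945.
\end{thebibliography}

\end{document}
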